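# Low-Precision Stochastic Gradient Hamiltonian Monte Carlo: The Optimal Quantization Floor and a Faster Way to Reach It

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) rounds its weights, momenta and gradients to a grid of gap $\Delta$. For non-log-concave targets, the 2-Wasserstein guarantees of Wang et al. (2024) deteriorate with the length of the run, contain a gradient-noise term that no step size removes, and scale at best like $\sqrt\Delta$. We prove time-uniform bounds for all three of their samplers under a log-Sobolev inequality with constant $\kappa$, which their hypotheses imply. With full-precision accumulators the error decreases to $O(\kappa\Delta\sqrt d)$, and no algorithm that evaluates gradients on the grid can do better. With low-precision accumulators we obtain matching upper and lower bounds in the step size, gap, dimension and noise variance. Finally, we give a fully quantized variant, using one minibatch gradient per iteration, that reaches error $\epsilon$ on a grid of the coarsest possible order in
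$$\tilde O\big(\kappa^{3/2}d^{1/4}\epsilon^{-1/2}+\kappa^{4/3}d^{1/3}\epsilon^{-1/3}\big)$$
iterations. The only smoothness required is a Lipschitz gradient.

## 1 Introduction

Low-precision arithmetic reduces the memory and computation needed to train large models. Zhang et al. (2022) brought it to Bayesian inference through Stochastic Gradient Langevin Dynamics (SGLD). Wang et al. (2024) then studied its momentum counterpart, SGHMC (Chen et al., 2014). For smooth dissipative potentials and gradient variance $\sigma^2$, their main theorem bounds the 2-Wasserstein error after $\tilde O(\epsilon^{-2})$ iterations by
$$\tilde O\Big(\epsilon+\max\big\{(\Delta^2d+\sigma^2)^{1/2},(\Delta^2d+\sigma^2)^{1/4}\big\}\sqrt{\log(1/\epsilon)}\Big).$$
This diverges as $\epsilon\to0$, because the proof accumulates the sizes of the random errors instead of letting them cancel. They leave a sharper analysis as an open question.

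Much more is known in exact arithmetic. Akyildiz and Sabanis (2024) give a time-uniform bound of order $\eta^{1/4}$ for non-convex SGHMC with step size $\eta$. Zhou and Chen (2026) obtain order $\eta$ for a tamed non-convex SGLD. For strongly log-concave targets, Paulin and Whalley (2026) obtain order $\eta$ for a stochastic gradient kinetic scheme, and Xiong and Rao (2026) treat biased gradients in overdamped schemes. With exact gradients and strong log-concavity, midpoint methods are faster still (Shen and Lee, 2019; Srinivasan and Nagaraj, 2025; Chen et al., 2026b). High-accuracy samplers exist for light-tailed gradient noise (Chen et al., 2026a).

These analyses do not cover a rounded state. Lattice schemes have been proposed for overdamped dynamics (Mensch et al., 2026), but to our knowledge the bounds of Wang et al. remain the best for quantized SGHMC.

**Table 1.** Results for fixed $d$ and $\kappa$, a common gap $\Delta$, and $\sigma\le1$, omitting logarithms. The noise term satisfies $\mathcal N\le\sigma\sqrt\eta$, and $\mathcal N=O(\eta)$ under four moments. The "tuned" columns take $\sigma=0$.

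| Sampler | Wang et al. (2024) | Tuned | This paper (long run) | Tuned |
|---|---|---|---|---|
| Full-precision accumulators | $\epsilon+\sqrt\sigma+\sqrt\Delta$ | $\Delta^{0.42}$ | $\Delta+\eta+\mathcal N$ | $\Delta$ in $\Delta^{-1}$ steps |
| Low-precision accumulators | $\epsilon+\sqrt\sigma+\epsilon^{-2}\sqrt\Delta$ | $\Delta^{0.14}$ | $\eta+\Delta^2/\eta+\mathcal N$ | $\Delta$ in $\Delta^{-1}$ steps |
| Variance correction | $\epsilon+\sqrt\sigma+\epsilon^{-1}\sqrt\Delta$ | $\Delta^{0.21}$ | $\eta+\Delta^2/\eta+\mathcal N$ | $\Delta$ in $\Delta^{-1}$ steps |
| Look-ahead (new) | n/a | n/a | $\Delta+\eta^2+\Delta^2/\eta+\mathcal N$ | $\Delta$ in $\Delta^{-1/2}$ steps |

We make three contributions.

- We answer the question of Wang et al. with time-uniform bounds for their three samplers, under weaker assumptions (Theorems 1, 3 and 5).
- We prove that the floor $\kappa\Delta\sqrt d$ is unavoidable for any algorithm using grid gradients, and that our bound for low-precision accumulators is sharp for fixed $\kappa$ (Theorems 2 and 4).
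- We introduce a fully quantized sampler that reaches the floor with quadratically better dependence on the accuracy than these three (Theorem 6 and Corollary 7).

The proofs combine several earlier ideas. We follow an auxiliary process that is pulled toward the algorithm at an entropy cost, as in coupling by change of measure (Guillin and Wang, 2012) and shifted composition (Altschuler et al., 2025). We re-optimize this process at every step through the variational problem of Jordan et al. (1998), which bounds its Fisher information. Gradient noise is absorbed into the Gaussian noise, as in Srinivasan and Nagaraj (2025) and Paulin and Whalley (2026).

The main additional work concerns rounding. The position receives almost no Gaussian noise, so we absorb its rounding error into the smooth law of the auxiliary process. For the momentum we construct a coupling that removes the lattice without creating a drift.

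## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Distances and divergences between random variables refer to their laws.

### 2.1 Low-Precision Quantization

Stochastic rounding with gap $\Delta$ acts coordinatewise by $Q(a)=\Delta\lfloor a/\Delta+\omega\rfloor$, with $\omega$ uniform on $[0,1]^d$. Its error $\mathsf e(a,\omega)=Q(a)-a$ is periodic in $a$ and has independent centered coordinates bounded by $\Delta$. Moreover,
$$\mathbb E|\mathsf e(a,\omega)-\mathsf e(a',\omega)|^2\le\Delta\sqrt d\,|a-a'|.\tag{1}$$
Indeed, coordinate $i$ contributes $\Delta^2f(1-f)\le\Delta|a_i-a_i'|$, where $f$ is the fractional part of $|a_i-a_i'|/\Delta$.

The quantizers $Q_x$ and $Q_v$ for weights and momenta have gaps at most $\Delta\le1$. The gradient quantizer $Q_G$ has gap $\Delta_G$. As in Wang et al., overflow is ignored and each update is formed before it is rounded.

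### 2.2 Stochastic Gradient Hamiltonian Monte Carlo

Suppose the energy $U$ is $M$-smooth and the inverse mass is $u$. We rescale $(x,v,t)$ to $(\sqrt Mx,v/\sqrt u,\sqrt{Mu}\,t)$, so that $M=u=1$, and measure all parameters in these units. The dynamics
$$dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-\nabla U(X_t)\,dt+\sqrt{2\gamma}\,dB_t\tag{2}$$
preserve $p^*\propto e^{-H}$, where $H(x,v)=U(x)+|v|^2/2$. The target is the marginal $p^*_x$. Put
$$\psi_0=e^{-\gamma\eta},\qquad\psi_1=\frac{1-\psi_0}\gamma,\qquad\psi_2=\frac{\eta-\psi_1}\gamma,\qquad \mathsf k(t)=\Big(\frac{1-e^{-\gamma(\eta-t)}}\gamma,\;e^{-\gamma(\eta-t)}\Big),$$
and $(\xi^x,\xi^v)=\sqrt{2\gamma}\int_0^\eta\mathsf k(t)\,dB_t$. Freezing the gradient at a value $g$ gives the update of Cheng et al. (2018) from $z=(x,v)$:
$$\Psi(z,g,B)=(x^+,v^+)=\big(x+\psi_1v-\psi_2g+\xi^x,\;\;\psi_0v-\psi_1g+\xi^v\big).\tag{3}$$
Wang et al. print the $\psi_2$ term with a plus sign. Theorems 1, 3 and 5 hold for either sign.

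## 3 Low-Precision Stochastic Gradient Hamiltonian Monte Carlo

**Assumption 1 (Smoothness).** $\nabla U$ is $1$-Lipschitz.

**Assumption 2 (Log-Sobolev inequality).** For some $\kappa\ge1$ and all densities $\nu$,
$$\mathrm{KL}(\nu\,|\,p_x^*)\le\frac\kappa2\,\mathbb E_\nu\big|\nabla\log(\nu/p^*_x)\big|^2 .$$

**Assumption 3 (Bounded variance).** Each call returns $\widetilde{\nabla U}(x)=\nabla U(x)+\zeta(x)$ using fresh randomness, with $\mathbb E\zeta(x)=0$ and $\|\zeta(x)\|\le\sigma$.

Assumptions 1 and 3 are those of Wang et al. Together with smoothness, their dissipativity condition implies Assumption 2. For fixed dissipativity parameters one has $\kappa=O(1+d/\lambda^*)$, where $\lambda^*$ is the spectral gap (Raginsky et al., 2017, Proposition 9). Thus $\kappa$ replaces their inverse contraction rate $1/\mu^*$. Both can be exponential in $d$.

Let $m(r)=\min\{r,r^2\}$ and $\sigma_4^4=\sup_x\mathbb E|\zeta(x)|^4$, which may be infinite. Gradient noise enters through
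$$\mathcal N=\sup_x\big\|m(\sqrt\eta\,|\zeta(x)|)\big\|\le\min\{\sigma\sqrt\eta,\;\sigma_4^2\eta\}.$$

Every run starts at the origin, and $p_k$ is the law of $(x_k,v_k)$. The friction $\gamma>0$ is arbitrary. The positive constants $c_0,c,C$ depend only on $\gamma$, and $\tilde O$ hides only such constants and $\log(2\kappa W_2(p_0,p^*)/\epsilon)$. We abbreviate
$$\mathcal T_K=C\sqrt\kappa\,e^{-cK\eta/\kappa}W_2(p_0,p^*),\qquad\mathcal E_0=\sqrt d\,(\Delta+\eta\Delta_G^2)+\mathcal N,\qquad n_\epsilon=\min\Big\{\frac{\kappa^3\sigma^2}{\epsilon^2},\frac{\kappa^2\sigma_4^2}\epsilon\Big\}.$$
The theorems are proved in Appendix A.

### 3.1 Full-Precision Gradient Accumulators

SGHMCLP-F iterates (3) with $g=Q_G(\widetilde{\nabla U}(Q_x(x)))$.

**Theorem 1.** *Under Assumptions 1–3, if $\eta\le c_0$, then SGHMCLP-F satisfies, for every $K$,*
$$W_2(p_K,p^*)\le\mathcal T_K+C\kappa\big(\mathcal E_0+\eta\sqrt d\big).$$

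For $\epsilon,\Delta_G\le1$, put $\epsilon_0=c\epsilon/\kappa$ and take $\eta=\min\{\epsilon_0/\sqrt d,\max(\epsilon_0^2/\sigma^2,\epsilon_0/\sigma_4^2)\}$. Then
$$W_2(p_K,p^*)\le\epsilon+C\kappa\Delta\sqrt d$$
after $\tilde O(\kappa^2\sqrt d/\epsilon+n_\epsilon)$ iterations and at all later times. Neither gradient noise nor gradient rounding leaves a floor. The remaining floor is optimal in $\kappa$, $\Delta$ and $d$ simultaneously.

**Theorem 2.** *Let $\kappa\ge4$ and $\Delta\le1$. There are two dissipative potentials satisfying Assumptions 1 and 2 with the following property. Any algorithm that accesses $U$ only through gradients at points of $\Delta\mathbb Z^d$, even exact ones in unlimited number, has $W_2$ error at least $\kappa\Delta\sqrt d/30$ on one of them.*

### 3.2 Low-Precision Gradient Accumulators

SGHMCLP-L uses the same $g$ and stores only $(Q_x(x^+),Q_v(v^+))$.

**Theorem 3.** *Under Assumptions 1–3, if $\eta\le c_0$ and $\Delta^2\le c_0\eta$, then SGHMCLP-L satisfies, for every $K$,*
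$$W_2(p_K,p^*)\le\mathcal T_K+C\kappa\Big(\mathcal E_0+\sqrt d\,\Big(\eta+\frac{\Delta^2}\eta\Big)\Big).$$

The term $\Delta^2/\eta$ quantifies the overdispersion that Wang et al. observed experimentally. Since $\Delta\le\eta+\Delta^2/\eta$, the next result matches Theorem 3 when $\kappa$ and $\Delta_G$ are bounded.

**Theorem 4.** *Let $U(x)=|x|^2/2$, let $Q_v$ have gap $\Delta$, and let $\eta\le c_0$. For every sufficiently large $K$ there is an oracle satisfying Assumption 3 for which SGHMCLP-L has*
$$W_2(x_K,p_x^*)\ge c\Big(\sqrt d\,\Big(\eta+\min\Big\{1,\frac{\Delta^2}\eta\Big\}\Big)+\sigma\sqrt\eta\Big).$$

Fix $d$, $\kappa$ and $\sigma>0$. Under bounded variance alone, the best worst-case long-run error over $\eta\le c_0$ is therefore $\Theta(\Delta^{2/3})$, attained at $\eta\asymp\Delta^{4/3}$. If $\sigma_4<\infty$, the choice $\eta\asymp\Delta$ gives the optimal order $\Delta$.

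### 3.3 Variance Correction

For a grid of gap $\Delta$, the quantizer $Q^{vc}(a,s^2)$ of Zhang et al. (2022) has the following law in each coordinate.

- If $s^2>\Delta^2/4$, it is $Q(a+\sqrt{s^2-\Delta^2/4}\,\xi+D)$, with $\xi$ standard normal and $D$ uniform on $[-\Delta/2,\Delta/2]$. Integrating out $D$ gives their three-point distribution.
- Otherwise it is $Q(a)$ plus an independent symmetric variable on $\{0,\pm\Delta\}$ with variance $(s^2-\operatorname{Var}Q(a))_+$.

VC SGHMCLP-L applies $Q^{vc}$ independently to the two noise-free components of (3), with $s^2$ equal to the coordinate variances of $\xi^x$ and $\xi^v$.

**Theorem 5.** *Theorem 3 also holds for VC SGHMCLP-L.*

Unlike the corresponding result of Wang et al., this needs no bound on the gradient norm. We do not claim that $\Delta^2/\eta$ is necessary for this sampler.

### 3.4 Look-Ahead Gradients

We now reduce the discretization error while keeping the state quantized. First, we evaluate the gradient at a predicted position at a random time within the step, following the randomized midpoint idea of Shen and Lee (2019). The momentum supplies the prediction, so no second gradient is needed.

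Second, we store $y=x-\beta v$ with $\beta=\psi_2/\psi_1$ in place of $x$. The gradient cancels from the update of $y$, so it no longer affects the rounding of the position.

With $\tau_k$ uniform on $[0,\eta]$ and $\xi_k'$ standard Gaussian, independent of everything else, SGHMCLP-A is
$$\begin{aligned}
g_k&=Q_G\Big(\widetilde{\nabla U}\Big(Q_x\big(y_k+(\beta+\tau_k)v_k+\sqrt{2\gamma\tau_k^3/3}\;\xi_k'\big)\Big)\Big),\\
y_{k+1}&=Q_x\big(y_k+\eta v_k+\xi_k^x-\beta\xi_k^v\big),\\
v_{k+1}&=Q_v\big(\psi_0v_k-\psi_1g_k+\xi_k^v\big).
\end{aligned}$$
The output is $x_K=y_K+\beta v_K$. Rounding it adds at most $\Delta\sqrt d$ to the error.

**Theorem 6.** *Under Assumptions 1–3, if $\eta\le c_0$ and $\Delta^2\le c_0\eta$, then SGHMCLP-A satisfies, for every $K$,*
$$W_2(p_K,p^*)\le\mathcal T_K+C\kappa\Big(\mathcal E_0+\sqrt d\,\Big(\eta^2+\frac{\Delta^2}\eta\Big)+\min\{\eta^{3/2}\sqrt d,\;\eta^3d\}\Big).$$

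**Corollary 7.** *Let $\epsilon\le1$ and $\epsilon_0=c\epsilon/\kappa$. Suppose $\Delta\le\epsilon_0/\sqrt d$ and $\Delta_G\le(\epsilon_0/\sqrt d)^{1/4}$. With a suitable step size and minibatch size, SGHMCLP-A achieves $W_2(p_K,p^*)\le\epsilon$ in*
$$K=\tilde O\big(\kappa^{3/2}d^{1/4}\epsilon^{-1/2}+\kappa^{4/3}d^{1/3}\epsilon^{-1/3}\big)$$
*iterations, using $K+\tilde O(n_\epsilon)$ stochastic gradients in total.*

*Proof.* Take $\eta=\min\{(\epsilon_0/\sqrt d)^{1/2},(\epsilon_0/d)^{1/3}\}$, so that $\eta\ge\Delta$. Averaging $n$ calls replaces $\sigma^2$ by $\sigma^2/n$ and $\sigma_4^4$ by at most $3\sigma_4^4/n^2$. Choose $n=1+\lfloor\eta\min\{\sigma^2/\epsilon_0^2,\sigma_4^2/\epsilon_0\}\rfloor$. Every term in the parentheses of Theorem 6 is then $O(\epsilon_0)$, and $K=\tilde O(\kappa/\eta)$ suffices. ∎

By Theorem 2, the weight grid cannot be coarsened by more than a constant factor. The gradients need only a quarter as many fractional bits as the weights. The term $d^{1/3}\epsilon^{-1/3}$ has the order of the lower bound that Chen et al. (2026b) prove for standard randomized midpoint methods in exact arithmetic.

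For comparison, low-precision SGLD with stochastic rounding has long-run coordinate variance at least $1/(1-\eta/2)$ on the standard Gaussian. A long-run error of $\epsilon$ therefore forces $\eta=O(\epsilon/\sqrt d)$, whatever the minibatch size.

## 4 Conclusion

Under a Lipschitz gradient and a log-Sobolev inequality, the best worst-case accuracy obtainable from gradients on a fixed grid is $\Theta(\kappa\Delta\sqrt d)$. Low-precision SGHMC attains it uniformly in time, and a fully quantized look-ahead version does so with iteration count scaling as $\epsilon^{-1/2}$.

The iteration counts are not claimed to be optimal. With only two noise moments, our bound on the total number of oracle calls still scales as $\epsilon^{-2}$. The sharp behavior of variance correction at very small step sizes remains open.

## References

- Akyildiz, Ö. D. and Sabanis, S. (2024). Nonasymptotic analysis of stochastic gradient Hamiltonian Monte Carlo under local conditions for nonconvex optimization. *JMLR*; arXiv:2002.05465.
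- Altschuler, J., Chewi, S. and Zhang, M. S. (2025). Shifted composition IV. Preprint.
- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
- Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026a). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026b). Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
- Chen, T., Fox, E. and Guestrin, C. (2014). Stochastic gradient Hamiltonian Monte Carlo. *ICML*.
- Cheng, X., Chatterji, N., Bartlett, P. and Jordan, M. (2018). Underdamped Langevin MCMC: a non-asymptotic analysis. *COLT*.
- Chewi, S., Erdogdu, M., Li, M., Shen, R. and Zhang, M. S. (2022). Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. *COLT*.
- Guillin, A. and Wang, F.-Y. (2012). Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations*.
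- Jordan, R., Kinderlehrer, D. and Otto, F. (1998). The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*
- Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *GAFA*.
- Mensch, Z. et al. (2026). Robust stochastic gradient posterior sampling with lattice based discretisation. arXiv:2602.15925.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Paulin, D. and Whalley, P. A. (2026). Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632.
- Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*.
- Raginsky, M., Rakhlin, A. and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*.
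- Shen, R. and Lee, Y. T. (2019). The randomized midpoint method for log-concave sampling. *NeurIPS*.
- Srinivasan, R. and Nagaraj, D. (2025). Poisson midpoint method for log concave sampling: beyond the strong error lower bounds. arXiv:2506.07614.
- Wang, Z., Chen, Y., Song, Q. and Zhang, R. (2024). Enhancing low-precision sampling via stochastic gradient Hamiltonian Monte Carlo. *TMLR*; arXiv:2310.16320.
- Xiong, Y. and Rao, V. (2026). Wasserstein bounds for Euler and randomized midpoint Langevin sampling with noisy gradients. arXiv:2610.37858.
- Zhang, R., Wilson, A. G. and De Sa, C. (2022). Low-precision stochastic gradient Langevin dynamics. *ICML*.
- Zhou, Y. and Chen, Z. (2026). RELTA-SGLD: relative-growth localized taming for nonconvex stochastic-gradient Langevin learning. arXiv:2607.19544.

## Appendix A. Proof of Main Theorems

We use two standard facts.

- By tensorization, $p^*$ satisfies Assumption 2. Hence it satisfies Talagrand's inequality $W_2^2(\nu,p^*)\le2\kappa\,\mathrm{KL}(\nu|p^*)$ (Otto and Villani, 2000). For a Gaussian with identity covariance, both inequalities hold with $\kappa=1$.
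- If a weakly continuous curve $\nu_t$ solves the continuity equation with a velocity field of $L^2(\nu_t)$ norm at most $a(t)$, then $W_2(\nu_0,\nu_1)\le\int_0^1a(t)\,dt$ (Ambrosio et al., 2008, Theorem 8.3.1).

Conditional couplings are chosen measurably and realized with fresh randomness.

### A.1 Proof of Theorems 1, 3 and 6

Call the three samplers F, L and A. Let $\mathcal E$ be the expression multiplying $C\kappa$ in the relevant theorem. Set $(q,\beta)=(1,0)$ for F and L, and $(q,\beta)=(2,\psi_2/\psi_1)$ for A. Note that $\beta\le\eta$. The five lemmas below are proved in Appendix B.

We use the norm $|z|_*^2=|x|^2+|x+v|^2$ of Cheng et al. (2018). Put $\Gamma=2+\gamma^2/2$ and $\theta=\gamma/(6\Gamma^2)$. For $\mu$ with finite second moment, define the Lyapunov functional
$$\mathcal F(\mu)=\inf\Big\{\tfrac12\mathbb E|Z-Y|_*^2+\theta\,\mathrm{KL}(Y|p^*)\Big\},$$
where the infimum is over all pairs $(Z,Y)$ with $Z\sim\mu$.

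**Lemma 8.** *The infimum is attained. Let $(Z,Y)$ be optimal, let $\nu$ be the law of $Y$, and let $\mathcal S^2=\mathbb E|Z-Y|_*^2$. Then $\nu$ has a weakly differentiable density, and*
$$\frac c\kappa W_2^2(\mu,p^*)\le\mathcal F(\mu)\le CW_2^2(\mu,p^*),\qquad\mathcal F(\mu)\le C\kappa\mathcal S^2,$$
$$\|\nabla H(Y)\|+\|\nabla\log\nu(Y)\|\le C(\sqrt d+\mathcal S),\qquad W_2(Y_v,N(0,I))\le C\mathcal S.$$

The next two lemmas handle rounding of the position and of the momentum.

**Lemma 9.** *Let $X$ have finite second moment, density $\nu$ and Fisher information $J=\|\nabla\log\nu(X)\|^2$. Let $e$ be independent of $X$, with independent centered coordinates bounded by $b$. Then $W_2(X+e,X)\le2b^2\sqrt J$.*

**Lemma 10.** *Let $a\in\mathbb R$ and $0<\Delta\le cs$, and let $\mathcal U$ be the uniform law on $[-\Delta/2,\Delta/2]$. Let $\mathcal L$ be the law of the point of $\Delta\mathbb Z$ nearest to $a+s\xi+\Theta$, where $\xi$ is standard normal and $\Theta$ is a sum of one or two independent $\mathcal U$ variables. There is a coupling of $(D,G)\sim\mathcal U\otimes N(0,1)$ with $(L,D')\sim\mathcal L\otimes\mathcal U$ such that*
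$$R=L+D'-(a+sG+D)\quad\text{satisfies}\quad\mathbb E[R\,|\,D]=0,\qquad\mathbb ER^2\le C\Delta^4/s^2 .$$

With one uniform variable, $\mathcal L$ is the law of $Q(a+s\xi)$.

For the last two lemmas fix $z=(x,v)$. Let $g$ be the quantized gradient drawn by the sampler at $z$, let $\bar g$ be its mean, and let $\Lambda=\sqrt d+|\nabla H(z)|$. Write $\Phi(z,B)$ for the solution of (2) at time $\eta$. It is defined for every continuous driving path and satisfies
$$\Phi(z,B)=\Psi(z,0,B)-\int_0^\eta\mathsf k(t)\nabla U(X_t)\,dt.\tag{4}$$

**Lemma 11.** *The local error $\ell=\Psi(z,\bar g,B)-\Phi(z,B)$ satisfies*
$$|\mathbb E\ell|\le C\eta(\eta^q\Lambda+\Delta\sqrt d),\qquad\|\ell\|\le C\sqrt\eta\,(\eta^q\Lambda+\Delta\sqrt d).$$

**Lemma 12.** *Let $\gamma\eta/3\le s^2\le2\gamma\eta$, and let $G\sim N(0,I)$ be independent of $g$. One can couple $(g,G)$ with $\xi\sim N(0,I)$ so that the centered vector $R'=sG-\psi_1(g-\bar g)-s\xi$ satisfies*
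$$\|R'\|\le C\sqrt\eta\,\big(\mathcal E_0+\eta^2\sqrt d+\mathbf 1_{\{q=2\}}\,m(\eta^{3/2}|v|)\big).$$

**Step 1: coordinates and noise.** Write $y=x-\beta v$ and $\iota a=(\beta a,a)$, so that $z=(y,0)+\iota v$. In these coordinates (3) gives
$$y^+=y+\bar\psi v-\lambda g+\xi^y,\qquad\bar\psi=\psi_1(1+\gamma\beta),\quad\lambda=\psi_2-\beta\psi_1,\quad\xi^y=\xi^x-\beta\xi^v.$$
For A we have $\bar\psi=\eta$ and $\lambda=0$. Otherwise $\bar\psi\le\eta$ and $|\lambda|\le\eta^2$.

Decompose $\xi^v=\xi^\circ+s\xi$, where $\xi^\circ=\mathbb E[\xi^v|\xi^y]$ and $\xi$ is standard Gaussian. Up to factors $1+O(\eta)$, the coordinate variances of $\xi^x$ and $\xi^v$ are $2\gamma\eta^3/3$ and $2\gamma\eta$, and their covariance is $\gamma\eta^2$. For A, $\beta=\eta/2+O(\eta^2)$. Thus $s^2/(\gamma\eta)$ tends to $1/2$ for F and L, and to $2$ for A. In all cases $\gamma\eta/3\le s^2\le2\gamma\eta$ for $\eta\le c_0$.

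Let $h(t)$ be the coordinate covariance of $B_t$ and $\xi$, so $|h|\le\sqrt\eta$. The path $B^\circ=B-h\xi$ is independent of $\xi$ and determines $\xi^y$ and $\xi^\circ$. Adding $ha$ to $B$ changes $(\xi^x,\xi^v)$ by $s\,\iota a$.

Let $z\sim p_k$, which has finite second moment by induction. Let $D$ be independent of $z$ and uniform on the centered cell of the momentum grid, and let $\mu_k$ be the law of $z+\iota D$. Choose $Y$ so that $(z+\iota D,Y)$ is optimal for $\mathcal F(\mu_k)$. Set
$$\mathcal G=\sigma(z,D,Y),\qquad\delta=z+\iota D-Y,\qquad w=\Gamma(\delta_x+\delta_v).$$
For F, the variable $D$ and the variables $D',R,e,e^*,r$ below are all zero.

**Step 2: one step of the sampler.** Given $\mathcal G$, draw independently the gradient $g$ at $z$, the path $B^\circ$, a standard Gaussian $G$, and the rounding variable $\omega$. Since $y$ is on the grid, the next position variable is
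$$y'=y^++e,\qquad e=\mathsf e(\bar\psi v+\xi^y-\lambda g,\omega).$$

Conditionally on $(z,g,B^\circ,\omega)$, the pair $(D,G)$ is still uniform and Gaussian with independent coordinates. Apply Lemma 10 in each coordinate, with $a=\psi_0v-\psi_1g+\xi^\circ$, to generate $(v',D')$ from $(D,G)$. Then
$$v'+D'=a+sG+D+R,\qquad\mathbb E[R|\mathcal G]=0,\qquad\|R\|^2\le Cd\Delta^4/\eta .$$
The state $z'=(y',0)+\iota v'$ has law $p_{k+1}$, and $D'$ is independent of it. Hence $z'+\iota D'\sim\mu_{k+1}$.

Next generate $\xi$ from $(z,g,G)$ by Lemma 12. It is standard Gaussian and independent of $(\mathcal G,B^\circ,\omega)$. So $B=B^\circ+h\xi$ is a Brownian motion independent of $\mathcal G$, and $\mathbb E[R'|\mathcal G]=0$. Collecting terms,
$$z'+\iota D'=\Phi(z,B)+\ell+\big(e-\lambda(g-\bar g),0\big)+\iota(D+R+R').\tag{5}$$

**Step 3: one step of the auxiliary process.** Using the same $\omega$, put $e^*=\mathsf e(\bar\psi Y_v+\xi^y,\omega)$. Given $(Y_v,B^\circ)$, this vector is independent of $Y_x$ and has independent centered coordinates bounded by $\Delta$. The conditional Fisher information of $Y_x$ has mean $\|\nabla_x\log\nu(Y)\|^2$.

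Lemma 9, applied conditionally, gives $\hat Y=Y+(e^*+r,0)$ whose position has the same conditional law as $Y_x$. By Lemma 8,
$$\|r\|\le C\Delta^2(\sqrt d+\mathcal S).\tag{6}$$
Thus $\hat Y\sim\nu$ is independent of $B^\circ$, and $\xi$ is independent of $(\mathcal G,B^\circ,\hat Y)$. Define
$$Y'=\Phi\big(\hat Y,\;B^\circ+h\tilde\xi\big),\qquad\tilde\xi=\xi+\eta w/s.$$

Given $(\hat Y,B^\circ)$, the law of $\tilde\xi$ is a mixture of shifted standard Gaussians. If $(\hat Y,B^\circ,\tilde\xi)$ had law $p^*\otimes\mathrm{Law}(B^\circ)\otimes N(0,I)$, then $Y'$ would have law $p^*$. Data processing, the chain rule and convexity of relative entropy therefore give
$$\theta\,\mathrm{KL}(Y'|p^*)\le\theta\,\mathrm{KL}(Y|p^*)+\frac{\theta\eta^2\|w\|^2}{2s^2}\le\theta\,\mathrm{KL}(Y|p^*)+\frac\eta4\mathcal S^2.\tag{7}$$

**Step 4: the new displacement.** Let $\delta_0=z-\hat Y=\delta-\iota D-(e^*+r,0)$. The driving paths of $\Phi(z,B)$ and $Y'$ differ by at most $C\eta|w|$. By Grönwall's inequality, the difference of the two solutions stays within $C\eta(|\delta_0|+|w|)$ of $\delta_0$ on $[0,\eta]$. Subtracting the two instances of (4) gives
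$$\Phi(z,B)-Y'=\delta_0+\eta\mathsf b+\rho,\qquad\mathsf b=(\delta_v,\,-\gamma\delta_v-f-w),$$
with
$$|f|\le|\delta_x|,\qquad|\rho|\le C\eta\big(\eta|\delta|+|\delta_0-\delta|\big)\le C\eta\big(\eta|\delta|+\Delta\sqrt d+|r|\big).\tag{8}$$
Here $f$ is the time average of the difference of the two gradients, projected onto the ball of radius $|\delta_x|$. The projection error is included in $\rho$.

By (5), the new displacement $\delta'=z'+\iota D'-Y'$ equals $\delta+\eta\mathsf b+\Xi$, where
$$\Xi=\underbrace{\big(e-e^*-\lambda(g-\bar g),0\big)+\iota(R+R')}_{\text{centered given }\mathcal G}+\ell+\rho-(r,0).$$
With $\bar\delta=\delta_x+\delta_v$, Young's inequality and the choice of $\Gamma$ give
$$\langle\delta,\mathsf b\rangle_*=-|\delta_x|^2+\bar\delta\cdot(\gamma\delta_x-f)+(1-\gamma-\Gamma)|\bar\delta|^2\le-\tfrac12|\delta|_*^2.\tag{9}$$

**Step 5: the error terms.** Let $\vartheta=\eta$ for F and $\vartheta=\eta+\Delta^2/\eta$ otherwise, so $\vartheta\le2c_0$. We claim that
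$$\big\|\mathbb E[\Xi|\mathcal G]\big\|\le C\eta(\mathcal E+\vartheta\mathcal S),\qquad\|\Xi\|^2\le C\eta(\mathcal E^2+\mathcal E\mathcal S+\vartheta\mathcal S^2).\tag{10}$$

Lemma 8 gives $\|\Lambda\|\le C(\sqrt d+\mathcal S)$. The terms $\ell$, $r$ and $\rho$ therefore obey both bounds, by Lemma 11, (6) and (8). It remains to bound the second moments of the centered terms.

*Momentum rounding.* We have $\|R\|^2\le C\eta(\sqrt d\,\Delta^2/\eta)^2\le C\eta\mathcal E^2$.

*Gradient noise.* Lemma 8 gives $W_2(v,N(0,I))\le C(\mathcal S+\Delta\sqrt d)$. Since $m$ is $2$-Lipschitz and a standard Gaussian has fourth moment at most $3d^2$,
$$\|m(\eta^{3/2}|v|)\|\le\sqrt3\,m(\eta^{3/2}\sqrt d)+C\eta^{3/2}(\mathcal S+\Delta\sqrt d).$$
Lemma 12 then yields $\|R'\|^2\le C\eta(\mathcal E+\eta\mathcal S)^2$.

*The gradient in the position update.* This term vanishes for A. For F and L, use $\eta|\zeta|\le\eta+m(\sqrt\eta|\zeta|)$ and $\Delta_G\le1+\Delta_G^2$ to obtain
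$$\|\lambda(g-\bar g)\|\le\|\lambda g\|\le C\eta^2\big(\sqrt d+\mathcal S+\Delta_G\sqrt d+\sup_x\|\zeta(x)\|\big)\le C\eta(\mathcal E+\eta\mathcal S).$$

*Position rounding.* By (1) and the preceding bound,
$$\|e-e^*\|^2\le\Delta\sqrt d\,\big(\eta\|v-Y_v\|+\|\lambda g\|\big)\le C\eta\,\mathcal E(\mathcal E+\mathcal S).$$
This proves (10).

**Step 6: contraction.** Expand $|\delta'|_*^2$, using (9), (10), $|\mathsf b|\le C|\delta|$ and the $\mathcal G$-measurability of $\delta$:
$$\tfrac12\mathbb E|\delta'|_*^2\le\tfrac12\mathcal S^2-\tfrac\eta2\mathcal S^2+C\eta(\vartheta\mathcal S^2+\mathcal E\mathcal S+\mathcal E^2).$$
Add (7). For $c_0$ small enough, Young's inequality and Lemma 8 give
$$\mathcal F(\mu_{k+1})\le\mathcal F(\mu_k)-\frac\eta8\mathcal S^2+C\eta\mathcal E^2\le\Big(1-\frac{c\eta}\kappa\Big)\mathcal F(\mu_k)+C\eta\mathcal E^2 .$$
Hence $\mathcal F(\mu_K)\le e^{-cK\eta/\kappa}\mathcal F(\mu_0)+C\kappa\mathcal E^2$. The three theorems follow from Lemma 8 and $W_2(\mu_k,p_k)\le C\Delta\sqrt d$.

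For F and L, reversing the sign of $\psi_2$ in (3) changes the sign of $\lambda$ and adds $(2\psi_2\bar g,0)=O(\eta^2\Lambda)$ to $\ell$. All estimates remain valid. ∎

### A.2 Proof of Theorem 5

We follow case L with three changes.

First, in Step 1 take $s^2$ to be the full coordinate variance of $\xi^v$, with $\xi=\xi^v/s$ and $\xi^\circ=0$. The shift in Step 3 changes $\xi^v$ by $\eta w$ and $\xi^x$ by $O(\eta^2|w|)$, so (8) still holds.

Second, let $\Delta_v$ be the momentum gap. Apply Lemma 10 with two uniform variables and with $\bar s=(s^2-\Delta_v^2/4)^{1/2}$ in place of $s$. This adds the centered term $(\bar s-s)G$ to $R$. Its second moment is at most $Cd\Delta^4/\eta$.

Third, let $\xi^\dagger$ be the Gaussian vector used inside the position quantizer, or zero if none is used. Replace $\xi^y$ by $\xi^\dagger$ in $y^+$, $e$ and $e^*$, and condition on $\xi^\dagger$ along with $B^\circ$. This adds $(\xi^\dagger-\xi^x,0)$ to $\Xi$. The added term is centered given $\mathcal G$, with second moment at most $C\eta^3d\le C\eta\mathcal E^2$.

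Let $\mathsf e$ now denote the remaining error of the position quantizer. It is periodic and has independent centered coordinates bounded by $2\Delta$. It also satisfies (1) up to a constant. In the first case of Section 3.3, use the same uniform variables for both inputs. In the second case, $a\mapsto\operatorname{Var}Q(a)$ is $\Delta$-Lipschitz. The symmetric variables can therefore be coupled, through a common sign and a common uniform variable, with mean squared difference at most $\Delta|a-a'|$ in each coordinate.

No other property of $\mathsf e$ was used. So (7) and (10) hold, and Step 6 applies. ∎

### A.3 Proof of Theorem 2

Let $U_\pm(x)=\sum_iu_\pm(x_i)$, where
$$u_\pm(t)=\frac{t^2}\kappa\pm\frac\Delta{4\pi}\Big(t-\frac\Delta{2\pi}\sin\frac{2\pi t}\Delta\Big).$$
These potentials are dissipative, and $|u_\pm''|\le2/\kappa+1/2\le1$. Each $u_\pm$ is the potential of a Gaussian of variance $\kappa/2$ plus a perturbation of oscillation less than $\log2$. By the Holley–Stroock principle, such a perturbation at most doubles the log-Sobolev constant. Tensorization gives Assumption 2.

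The two gradients agree on $\Delta\mathbb Z^d$, so the algorithm has the same output law in both cases.

Under the density proportional to $e^{-u_\pm}$, integration by parts gives $\mathbb Eu_\pm'=0$ and $\mathbb E(u_\pm')^2=\mathbb Eu_\pm''\le1$. It also gives
$$\Big|\mathbb E\cos\frac{2\pi t}\Delta\Big|=\frac\Delta{2\pi}\Big|\mathbb E\Big[u_\pm'(t)\sin\frac{2\pi t}\Delta\Big]\Big|\le\frac1{2\pi}.$$
Consequently
$$\mp\mathbb Et=\frac{\kappa\Delta}{8\pi}\Big(1-\mathbb E\cos\frac{2\pi t}\Delta\Big)\ge\frac{\kappa\Delta}{30}.$$
The target means are at least $\kappa\Delta\sqrt d/15$ apart, and the triangle inequality finishes the proof. ∎

### A.4 Proof of Theorem 4

Each coordinate pair $z_k=(x_{k,i},v_{k,i})^\top$ satisfies
$$z_{k+1}=Az_k+\binom{\xi^x_{k,i}}{\xi^v_{k,i}}-\binom{\psi_2}{\psi_1}(g_{k,i}-x_{k,i})+e_k,\qquad A=\begin{pmatrix}1-\psi_2&\psi_1\\-\psi_1&\psi_0\end{pmatrix},$$
where $e_k$ contains the two rounding errors. The four terms are orthogonal in $L^2$, and so are the two entries of $e_k$.

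Modulo $\Delta$, the unrounded momentum has density at most $C/\min\{\Delta,\sqrt\eta\}$. Its rounding variance is therefore at least
$$\tfrac\Delta2\,\mathbb E\operatorname{dist}(v_i^+,\Delta\mathbb Z)\ge c\min\{\Delta^2,\eta\}.$$
The Gaussian term has variances $O(\eta^3)$ and $1-\psi_0^2$, and covariance $\gamma\psi_1^2$. Adding its covariance matrix to $AA^\top-I$ gives $\psi_1^2P+O(\eta^3)$, where $P=\operatorname{diag}(0,1)$. So for every admissible oracle, $\Sigma_k=\mathbb Ez_kz_k^\top$ obeys
$$\Sigma_{k+1}-I\succeq A(\Sigma_k-I)A^\top+c\big(\eta^2+\min\{\Delta^2,\eta\}\big)P-C\eta^3I.$$

Now $A=I+\eta A_0+O(\eta^2)$, where $A_0=\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix}$ has eigenvalues with negative real part. Thus $|A^j|_{\rm op}\le Ce^{-cj\eta}$. For a small fixed $t_0$, also $(A^j)_{12}\ge c$ whenever $j\eta\in[t_0,2t_0]$. Iterating, for all large $K$ and uniformly over oracles,
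$$\mathbb Ex_{K,i}^2\ge1+c\big(\eta+\min\{1,\Delta^2/\eta\}\big).$$
Since $W_2(x_K,p_x^*)\ge\|x_K\|-\sqrt d$, this gives the first part of the bound.

For the second part we use heavy tails, an obstruction also noted by Xiong and Rao (2026). Let the first coordinate of $\zeta$ equal $\pm T$ with probability $\sigma^2/(2T^2)$ each, and let $\zeta$ be zero otherwise. Fix a large $K$, and let $E_T$ be the event that some $\zeta$ is nonzero in the first $K$ steps. Then $\mathbb P(E_T)\to0$ as $T\to\infty$.

The linear contribution of these errors to $x_{K,1}$ vanishes outside $E_T$ and has second moment
$$\sigma^2\sum_{j<K}\big(\psi_2(A^j)_{11}+\psi_1(A^j)_{12}\big)^2\ge c\sigma^2\eta.$$
The rest of $x_{K,1}$ is a Gaussian plus rounding terms bounded uniformly in $T$. Its $L^2$ norm on $E_T$ tends to zero. The same holds for any standard normal variable coupled with $x_{K,1}$, uniformly over couplings. Hence $\liminf_{T\to\infty}W_2(x_K,p_x^*)\ge c\sigma\sqrt\eta$. Taking $T$ large and averaging the two bounds proves the theorem. ∎

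## Appendix B. Technical Proofs

Throughout, $\varphi$ and $F_0$ are the standard normal density and distribution function.

### B.1 Proof of Lemma 8

Sublevel sets of relative entropy are weakly compact, and the transport cost is lower semicontinuous. So a minimizer exists. Taking $Y\sim p^*$ shows $\mathcal F\le CW_2^2$. The triangle inequality and Talagrand's inequality show $W_2^2\le C\kappa\mathcal F$.

As in Jordan et al. (1998), replace $Y$ by $Y+t\phi(Y)$ for a smooth compactly supported field $\phi$. For small $|t|$, the relative entropy changes by
$$\mathbb E\big[H(Y+t\phi(Y))-H(Y)-\log\det(I+t\nabla\phi(Y))\big].$$
Optimality at $t=0$ gives
$$\theta\,\mathbb E[(\nabla H\cdot\phi-\operatorname{div}\phi)(Y)]=\mathbb E\langle Z-Y,\phi(Y)\rangle_*.$$
Conditioning on $Y$, we obtain a field $\mathsf p$ with $\|\mathsf p(Y)\|\le C\mathcal S$ and
$$\mathbb E[(\nabla H\cdot\phi-\operatorname{div}\phi)(Y)]=\mathbb E[(\mathsf p\cdot\phi)(Y)].\tag{11}$$
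Thus $\nabla\nu=(\mathsf p-\nabla H)\nu$ weakly, that is, $\mathsf p=\nabla\log(\nu/p^*)$. The log-Sobolev inequality gives $\mathcal F\le C\kappa\mathcal S^2$.

By mollification and cutoff, (11) extends to the Lipschitz field $\phi=\nabla H$, a test field also used by Chewi et al. (2022). Since $\operatorname{div}\nabla H\le2d$,
$$\|\nabla H(Y)\|^2\le2d+C\mathcal S\|\nabla H(Y)\|.$$
This bounds $\nabla H(Y)$, and hence $\nabla\log\nu(Y)$.

Finally, the score of $Y_v$ relative to $N(0,I)$ is $\mathbb E[\mathsf p_v(Y)|Y_v]$. The Gaussian log-Sobolev and Talagrand inequalities give the last claim. ∎

### B.2 Proof of Lemma 9

We use Stein kernels, in the spirit of Ledoux et al. (2015). Let $W$ be independent of $X$, with independent centered coordinates. Suppose that $\mathbb E[W_if(W_i)]=\mathbb E[\tau_i(W_i)f'(W_i)]$ for test functions $f$, with $0\le\tau_i\le\bar\tau$. Two integrations by parts give
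$$\frac d{dt}\mathbb Ef(X+tW)=t\sum_i\mathbb E[\tau_i\,\partial_{ii}f(X+tW)]=-t\sum_i\mathbb E[\tau_i\,\partial_i\log\nu(X)\,\partial_if(X+tW)].$$
This is a continuity equation with speed at most $t\bar\tau\sqrt J$. Therefore
$$W_2(X+W,X)\le\bar\tau\sqrt J/2.\tag{12}$$

Take $W=e+b\xi$ with $\xi$ standard Gaussian. We claim that $\bar\tau=3b^2$ works. By scaling let $b=1$, and let $\varrho(w)=\mathbb E\varphi(w-e_i)$ be the density of $W_i$. Since $\mathbb Ee_i=0$,
$$\tau_i(w)\varrho(w)=\int_w^\infty t\varrho(t)\,dt=\varrho(w)+\mathbb E\Big[e_i^2\int_0^1\varphi(w-te_i)\,dt\Big].$$
We have $\varphi(w-te_i)\le\varphi(w)\exp(te_iw)$. Jensen's inequality gives $\mathbb E\exp(te_iw)\le\mathbb E\exp(e_iw)$ for $t\in[0,1]$. Also $\varrho(w)\ge\exp(-1/2)\varphi(w)\,\mathbb E\exp(e_iw)$. Thus $\tau_i\le1+\exp(1/2)<3$.

Now (12) gives $W_2(X+e+b\xi,X)\le\frac32b^2\sqrt J$. Convolution does not increase Fisher information, so (12) also gives $W_2(X+e+b\xi,X+e)\le\frac12b^2\sqrt J$. Add the two bounds. ∎

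### B.3 Proof of Lemma 10

By scaling, let $s=1$. The sum $N=L+D'$ determines $(L,D')$ almost surely. It has mean $a$, because stochastic rounding is unbiased.

Its distribution function $F_N$ linearly interpolates $t\mapsto\mathbb EF_0(t-a-\Theta)$ at the points of $\Delta(\mathbb Z+\frac12)$. Taylor's formula and $\mathbb E\Theta=0$ give
$$|F_N(a+t)-F_0(t)|\le C\Delta^2\sup_{|t'-t|\le2\Delta}|\varphi'(t')|.$$
Interpolate linearly between the densities of $a+\xi$ and $N$. The flux is the difference of the distribution functions, and the density at time $r$ is at least $(1-r)\varphi(\cdot-a)$. As in Peyre (2018), it follows that
$$W_2^2(N,a+\xi)\le4\int\frac{|F_N(a+t)-F_0(t)|^2}{\varphi(t)}\,dt\le C\Delta^4 .$$
So $T=F_N^{-1}\circ F_0$ satisfies $\|T(\xi)-a-\xi\|\le C\Delta^2$.

Let $\chi(t)$ be $t$ clipped to $[-1/\Delta,1/\Delta]$. Then $|t-\chi(t)|\le\Delta^2|t|^3$, and
$$m_0:=\mathbb E[\chi(\xi)T(\xi)]=1+O(\Delta^2)\ge\tfrac12 .$$
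Given $D=u$, draw $\xi'$ from the density
$$\varphi_u(t)=\varphi(t)\big(1+u\chi(t)/m_0\big).$$
This is a probability density, since $\chi$ is odd and $|u\chi|\le1/2$. Because $\mathbb ED=0$, the unconditional law of $\xi'$ is standard normal. We may therefore set $N=T(\xi')$, and then $\mathbb E[N|D]=a+D$ exactly.

For $|u|\le\Delta/2$,
$$\big|1+u\chi(t)/m_0-\exp(ut-u^2/2)\big|\le C\Delta^2(1+|t|^3)\exp|t|.$$
The chi-square divergence of $\varphi_u$ from $N(u,1)$ is thus at most $C\Delta^4$, and so is the relative entropy. By Talagrand's inequality, we can choose $G$ to be standard normal given $D$, with $\|\xi'-D-G\|\le C\Delta^2$. Then
$$R=\big(T(\xi')-a-\xi'\big)+\big(\xi'-D-G\big)$$
has both required properties. ∎

### B.4 Proof of Lemma 11

Grönwall's inequality gives $\|\nabla H(X_t,V_t)\|\le C\Lambda$ for $t\le\eta$. Integrating (2) twice,
$$\|X_t-\hat X_t\|\le C\eta^2\Lambda,\qquad\text{where }\hat X_t=x+tv+\sqrt{2\gamma}\int_0^tB_r\,dr.\tag{13}$$
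By (4), $\ell=\int_0^\eta\mathsf k(t)(\nabla U(X_t)-\bar g)\,dt$. For every sampler,
$$\|\nabla U(X_t)-\bar g\|\le C(\eta\Lambda+\Delta\sqrt d).$$
This proves the lemma for $q=1$.

For $q=2$, replacing $\mathsf k(t)$ by $(0,1)$ costs at most $C\eta^2(\eta\Lambda+\Delta\sqrt d)$ in $L^2$. Given $\tau=t$, the unrounded query point has the law of $\hat X_t$. Hence
$$\Big|\eta\bar g-\int_0^\eta\mathbb E\nabla U(\hat X_t)\,dt\Big|\le\eta\Delta\sqrt d,$$
and (13) gives the bound on $\mathbb E\ell$. Finally,
$$\|\nabla U(X_t)-\mathbb E\nabla U(X_t)\|\le\|X_t-x-tv\|\le C\eta^{3/2}\Lambda,$$
so $\|\ell-\mathbb E\ell\|\le C\eta^{5/2}\Lambda$. ∎

### B.5 Proof of Lemma 12

For a centered vector $\zeta$ independent of $G$,
$$W_2(G+\zeta,G)\le C\|m(|\zeta|)\|.\tag{14}$$
This follows from Theorem 2.5 of Paulin and Whalley (2026), and we include the short argument. Let $\zeta_a$ and $\zeta_b$ be the centered versions of $\zeta\mathbf 1_{|\zeta|\le1}$ and $\zeta\mathbf 1_{|\zeta|>1}$. Removing $\zeta_b$ costs at most $\|m(|\zeta|)\|$. With $\zeta_a'$ an independent copy of $\zeta_a$, the chi-square divergence of $G+\zeta_a$ from $G$ is
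$$\mathbb E\exp(\zeta_a\cdot\zeta_a')-1\le C\|\zeta_a\|^4\le C\|m(|\zeta|)\|^2.$$
Talagrand's inequality gives (14).

Let $\check x$ be the rounded query point and $t=\psi_1/s\le C\sqrt\eta$. Write $g-\bar g=\zeta_1+\zeta_2+\zeta_3$, where $\zeta_1$ is the error of $Q_G$, $\zeta_2=\zeta(\check x)$, and $\zeta_3=\nabla U(\check x)-\bar g$. We remove these from $G-t(g-\bar g)$ one at a time.

- Condition on the query and the oracle's answer. By Lemma 9 with $J=d$, removing $\zeta_1$ costs at most $2t^2\Delta_G^2\sqrt d$ in $W_2$.
- Condition on the query. By (14), removing $\zeta_2$ costs at most $C\mathcal N$.
- For F and L, removing $\zeta_3$ costs at most $t\Delta\sqrt d$. For A, first replace $\zeta_3$ by the centered version of $\nabla U(x+\tau v)$, at cost $Ct(\Delta+\eta^{3/2})\sqrt d$. The new vector is bounded by $\eta|v|$, so by (14) removing it costs at most $Cm(\eta^{3/2}|v|)$.

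The triangle inequality bounds $W_2(G-t(g-\bar g),N(0,I))$ by the sum of these costs. Take an optimal coupling and multiply by $s\le C\sqrt\eta$. ∎
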